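# Saturated force feedback of lossless second-order port-Hamiltonian systems: from exact observability to input-to-state stability for almost every density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossless second-order port-Hamiltonian systems on an interval, with separated boundary conditions and outputs that contain no spatial derivatives. The model case is a beam with force input and velocity output. The system is coupled to a damped nonlinear controller whose feedthrough may saturate. For almost every Lipschitz Hamiltonian density, in the sense of prevalence, we prove that exact observability is equivalent to uniform input-to-state stability in the energy space with respect to $L^2$ disturbances, and also to exact controllability by bounded controls. For a residual set of densities, no controller of this class with bounded feedthrough gives input-to-state stability. In particular, a saturated tip force uniformly stabilizes almost every nonuniform cantilever. The main step is to show that a random perturbation of the density turns the eigenfrequencies into a $\Lambda(p)$ set.

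## 1 Introduction

Second-order port-Hamiltonian systems,
$$\frac{\partial x}{\partial t}=\Big(P_2\frac{\partial^2}{\partial\zeta^2}+P_1\frac{\partial}{\partial\zeta}+P_0\Big)\mathcal Hx,\qquad \zeta\in(0,1),$$
include the Euler–Bernoulli beam and the Schrödinger equation. Their semigroup theory and well-posedness are treated in [1,2], and their exponential stabilization by boundary damping in [3,4].

Nonlinear mass–spring–damper controllers were studied for first-order systems in [5], and shown in [6] to give uniform input-to-state stability (ISS). Elghazi, Jacob and Prieur [7] obtained uniform ISS for second-order systems. In these results the controller has a linear, positive definite feedthrough, so it dissipates the square of the output at every amplitude. The conclusion of [7] asks for controllers beyond this strictly passive class.

The basic example is a damper that saturates. At large amplitudes it dissipates only $|y|$, whereas observability is a statement about $|y|^2$. A solution whose output is concentrated in short pulses therefore loses almost no energy. For the vibrating string this happens, and decay is not uniform on bounded sets of the energy space [8,9]. The closest general result known to us is due to Marx [10]. He uses extra regularity of the initial state to improve the integrability of the output, and obtains semi-uniform ISS. We know of no published result giving uniform decay in the energy space for an undamped beam under a bounded boundary force.

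We treat lossless systems with separated boundary conditions and derivative-free outputs, a class containing the beam of [7]. We prove the following.

- For **almost every** Lipschitz density, in the sense of prevalence [11], the free output of every finite-energy state is locally in $L^p$, for some $p>2$. Exact observability is then equivalent to uniform ISS under saturation, and to exact controllability by $L^\infty$ controls (Theorem 4.1). No smallness of $\mathcal H'$, $P_1$ or $P_0$ is needed.
- For a **residual** set of Lipschitz densities, the last two properties fail (Theorem 4.2). Thus "almost every" cannot be replaced by "every".
- Every cantilever with Lipschitz coefficients is exactly observable from its tip velocity. Hence almost every such beam is ISS under a saturated tip force (Corollary 5.2).

We do not decide the constant-coefficient beam. A positive answer there would settle a case of Rudin's problem on the squares [12] (Remark 5.3).

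The core of the proof bounds the probability that arbitrarily many prescribed unit intervals all contain an eigenfrequency. This is a relative of the decorrelation estimates for random Schrödinger operators [13]. It rests on the near independence of the gradients of the eigenvalues, an idea familiar from scalar inverse spectral theory [14]. We combine this bound with Bourgain's $\Lambda(p)$ theorem [15] and the Park–Pham theorem on selector processes [16].

Section 2 describes the system and Section 3 proves well-posedness. Section 4 contains the main theorems. Section 5 applies them to the beam, and Section 6 concludes.

**Notation.** $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions. Matrices carry the inner product $\langle Y,Z\rangle=\operatorname{tr}(YZ^*)$ and its norm $|\cdot|$. We write $\|\cdot\|_p$ for $L^p$ norms, and spatial integrals are over $(0,1)$. Positive constants $c,C$ may change from line to line. Spaces are complexified when eigenvectors are used.

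## 2 Problem formulation

Put $w=\mathcal Hx$ and $\tau(w)=(w(1),w'(1),w(0),w'(0))$. The plant is
$$\begin{aligned}\dot x&=\mathcal Ax:=P_2w''+P_1w'+P_0w, & 0&=W_{B,2}\tau(w),\\ u&=\mathcal Bx:=W_{B,1}\tau(w), & y&=\mathcal Cx:=W_C\tau(w).\end{aligned}\tag{2.1}$$
Here $x(\zeta,t)\in\mathbb R^n$ and $u(t),y(t)\in\mathbb R^m$. All matrices are real, $P_2$ is skew-symmetric and invertible, $P_1$ is symmetric, and $P_0$ is skew-symmetric. The matrix $W_{B,2}$ has $2n-m$ rows, and the rows of $W_{B,1},W_{B,2},W_C$ are jointly linearly independent.

Let $\mathbb S$ be either the space of real symmetric $n\times n$ matrices or, if $n=2$, the space of real diagonal matrices. A *density* is a function $\mathcal H\in W^{1,2}((0,1);\mathbb S)$ that is positive definite on $[0,1]$. For $b\ge1$, let $\mathfrak D_b$ be the set of densities with $b^{-1}I\le\mathcal H\le bI$ and $\|\mathcal H'\|_2\le b$.

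The state space is $X=L^2((0,1);\mathbb R^n)$ with $\|x\|^2=\int x^*\mathcal Hx$. The domain $D(\mathcal A)$ consists of the $x$ with $w\in W^{2,2}$ and $W_{B,2}\tau(w)=0$. The following assumption does not involve $\mathcal H$ and is in force throughout.

**Assumption 2.1.**

1. The system is lossless: $\langle\mathcal Ax,x\rangle=(\mathcal Bx)^\top\mathcal Cx$ on $D(\mathcal A)$.
2. The conditions $W_{B,1}\tau(w)=0$, $W_{B,2}\tau(w)=0$ are separated: they have the form $(w(\zeta),w'(\zeta))\in Z_\zeta$ for $\zeta=0,1$, with subspaces $Z_0,Z_1\subset\mathbb R^{2n}$.
3. $W_C\tau(w)$ depends only on $w(0)$ and $w(1)$.

By [3, Theorem 2.3], applied with both signs, $A=A_{\mathcal H}:=\mathcal A|_{\ker\mathcal B}$ is skew-adjoint with compact resolvent. Let $(e_j)$ be an orthonormal eigenbasis, with $Ae_j=i\omega_je_j$, and put $c_j=\mathcal Ce_j$. The spectrum is invariant under conjugation. We number the positive frequencies as $\omega_1\le\omega_2\le\cdots$ and put $k_j=\sqrt{\omega_j}$ for $j\ge1$.

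### 2.1 The closed-loop system

We use the controller of [7], with its feedthrough $S_cu_c$ replaced by a function $\sigma(u_c)$:
$$\begin{aligned}\dot v_1&=Kv_2, & \dot v_2&=-\nabla\mathcal P(v_1)-\mathcal R(Kv_2)+B_cu_c,\\ y_c&=B_c^\top Kv_2+\sigma(u_c), & u_c&=y+d_c,\qquad u=-y_c+d.\end{aligned}\tag{2.2}$$
Here $v_1,v_2\in\mathbb R^{n_c}$, $K=K^\top>0$, and $d,d_c$ are disturbances. A *controller* always means one satisfying the next assumption.

**Assumption 2.2.** The maps $\nabla\mathcal P$ and $\mathcal R$ are locally Lipschitz and $\sigma$ is globally Lipschitz. For some $\delta>0$ and all $z$,
$$z^\top\nabla\mathcal P(z)\ge\delta\mathcal P(z),\qquad \mathcal P(z)\ge\delta|z|^2,\qquad z^\top\mathcal R(z)\ge\delta\big(|z|^2+|\mathcal R(z)|^2\big),$$
$$z^\top\sigma(z)\ge\delta\big(|\sigma(z)|^2+\min\{|z|,|z|^2\}\big).$$

The conditions on $\mathcal P$ and $\mathcal R$ are those of [7]. The condition on $\sigma$ allows positive definite linear maps, and radial or componentwise saturations at any level. We allow $n_c=0$, which is the static feedback $u=-\sigma(y+d_c)+d$.

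The total energy is $\tilde E=\frac12\|x\|^2+\mathcal P(v_1)+\frac12v_2^\top Kv_2$. It lies between two $\mathcal K_\infty$ functions of $\|(x,v)\|$. As in [7], the closed loop is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all finite-energy solutions satisfy
$$\|(x(t),v(t))\|\le\beta(\|(x_0,v_0)\|,t)+\gamma(\|d\|_{L^2(0,t)})+\gamma(\|d_c\|_{L^2(0,t)}).$$

## 3 Well-posedness of the closed-loop system

We first split high-frequency states into travelling waves and boundary layers, as in classical asymptotic integration. For $\mathcal H\in\mathfrak D_b$, define
$$M=\mathcal H^{-1/2}(iP_2^{-1})\mathcal H^{-1/2},\qquad S=(M^2)^{1/4}.$$
The matrix $M$ is Hermitian and invertible. Let $\Pi$ be its negative spectral projection. Then $S,S^{-1},\Pi$ are bounded in $W^{1,2}$ in terms of $b$. Since $\overline M=-M$, we have $\overline\Pi=I-\Pi$.

Given a function $w$ and a number $k>0$, put
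$$a=\mathcal H^{-1/2}w,\quad \tilde a=k^{-1}S^{-1}\mathcal H^{-1/2}w',\quad a_\pm=\tfrac12\Pi(a\mp i\tilde a),\quad g_\pm=\tfrac12(I-\Pi)(a\pm\tilde a).$$
Thus $a=a_++a_-+g_++g_-$ and $\tilde a=i(a_+-a_-)+g_+-g_-$.

For later use we allow perturbations of $\mathcal H$ from the convex set
$$\mathcal V_N=\{V\in W^{1,2}((0,1);\mathbb S):\ \|V\|_2\le1/N,\ \|V\|_\infty\le1/(2b)\}.$$
The functions $a_\pm,g_\pm$ are always formed with the unperturbed $\mathcal H$.

**Lemma 3.1.** *There are $\eta,c,C,N_0>0$, depending only on $b$ and the matrices in (2.1), with the following property. Let $\mathcal H\in\mathfrak D_b$, $N\ge N_0$, $k\in[N/2,4N]$ and $V\in\mathcal V_N$. Suppose that $x\in D(A_{\mathcal H+V})$ has energy norm one and $\|(A_{\mathcal H+V}-ik^2)x\|\le\eta k$. Then, for $w=(\mathcal H+V)x$:*

1. *$\|a_\pm\|_\infty+\|g_\pm\|_\infty\le C$ and $\|a_\pm'\mp ikSa_\pm\|_2\le C$;*
2. *$\|g_\pm\|_1\le C/k$ and $|g_+(0)|+|g_-(1)|\le Ck^{-1/2}$;*
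3. *$|a_\pm(0)|\ge c$ and $|a_\pm(1)|\ge c$;*
4. *$|a_+(0)-\Phi_0a_-(0)|\le Ck^{-1/2}$, where the matrix $\Phi_0$ depends only on $\mathcal H(0)$ and $|\Phi_0|\le C$.*

*Proof.* Let $f=(A_{\mathcal H+V}-ik^2)x$ and $\mathfrak m=\sup(|a|+|\tilde a|)$. The normalization gives $\mathfrak m\ge c$. Up to remainders, the equation reads $a'=kS\tilde a$ and $\tilde a'=kS(I-2\Pi)a$. More precisely,
$$|a_\pm'\mp ikSa_\pm|+|g_\pm'\mp kSg_\pm|\le\varrho:=C\big(1+|\mathcal H'|+k|V|\big)(|a|+|\tilde a|)+C|f|/k.$$
The factor $1+|\mathcal H'|+k|V|$ is bounded in $L^2$, so $\|\varrho\|_2\le C\mathfrak m$. Since $S\ge cI$,
$$|g_-(\zeta)|\le e^{-ck\zeta}|g_-(0)|+\int_0^\zeta e^{-ck(\zeta-\xi)}\varrho(\xi)\,d\xi,\tag{3.1}$$
and $g_+$ obeys the same bound from the right endpoint. Hence
$$\|g_\pm\|_1\le C\mathfrak m/k,\qquad \|g_\pm\|_2+|g_+(0)|+|g_-(1)|\le C\mathfrak mk^{-1/2}.\tag{3.2}$$
As $ikS$ is skew-Hermitian, Gronwall's inequality for $\mathfrak a=|a_+|+|a_-|$ gives
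$$\sup\mathfrak a\le C(\inf\mathfrak a+\mathfrak mk^{-1/2}+\eta).\tag{3.3}$$

Now fix an endpoint, with boundary subspace $Z$. By Assumption 2.1(1)–(2) and integration by parts, the form
$$\tilde z_0^*P_2z_1-\tilde z_1^*P_2z_0+\tilde z_0^*P_1z_0$$
vanishes for $(z_0,z_1),(\tilde z_0,\tilde z_1)\in Z$. Let $U$ be the projection of $Z$ to its first component, and let $U'=\{z_1:(0,z_1)\in Z\}$. Then $z_0^*P_2z_1=0$ on $U\times U'$. Subtracting a linear lift of $w$ to $Z$ shows that the boundary value $(w,w'/k)$ lies within $C\mathfrak m/k$ of $U\times U'$.

Use $a_\pm,g_\pm$ as coordinates for $(w,w'/k)$. Since $\mathcal H^{1/2}P_2\mathcal H^{1/2}=iM^{-1}$, on $U\times U'$ we have
$$(g_++g_-)^*S^{-1}(g_+-g_-)=i(a_++a_-)^*S^{-1}(a_+-a_-).$$
In the norm $|z|_*=|S^{-1/2}z|$, the real and imaginary parts give
$$\big||g_+|_*^2-|g_-|_*^2\big|\le2|a_+|_*|a_-|_*,\qquad \big||a_+|_*^2-|a_-|_*^2\big|\le2|g_+|_*|g_-|_*.$$
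Adding these and using Young's inequality, we obtain for all signs $\mu,\nu$
$$|a_\mu|+|g_\nu|\le C(|a_{-\mu}|+|g_{-\nu}|)\quad\text{on }U\times U'.\tag{3.4}$$
For the actual boundary values, (3.4) holds with an error $C\mathfrak m/k$. With (3.2), it gives $|g_-(0)|+|g_+(1)|\le C(\sup\mathfrak a+\mathfrak mk^{-1/2})$. Now (3.1) and (3.3) imply
$$\mathfrak m\le C(\inf\mathfrak a+\mathfrak mk^{-1/2}+\eta).$$
For small $\eta$ and large $N_0$, this yields $c\le\mathfrak m\le C\inf\mathfrak a$.

The equation also gives $\|w''\|_2\le C(k^2+\|w'\|_2)$, so $\|w'\|_2\le Ck$ by interpolation. Therefore $\inf\mathfrak a\le\|\mathfrak a\|_2\le C$, and $\mathfrak m\le C$. This proves (1) and (2). Claim (3) follows from $\inf\mathfrak a\ge c$, (2) and (3.4). Finally, by (3.4), $a_+$ is a uniformly bounded linear function of $(a_-,g_+)$ on $U\times U'$ at $\zeta=0$. Extend this function by zero on the orthogonal complement of its domain, and let $\Phi_0$ be the block acting on $a_-$. This proves (4). ∎

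Take $V=0$ and $N=k$. By (3), the map $x\mapsto a_+(0)$ is injective on the span of the $e_j$ with $|k_j-k|\le\eta/3$. Consequently
$$\#\{j:k_j\in[k,k+1]\}\le C\qquad(k\ge N_0,\ \mathcal H\in\mathfrak D_b).\tag{3.5}$$
For a fixed density, (1) also gives $\sup_j\|\mathcal He_j\|_\infty<\infty$, and hence $\sup_j|c_j|<\infty$.

Polarizing Assumption 2.1(1) gives $\langle\mathcal Ax,e_j\rangle=i\omega_jx_j+c_j^*\mathcal Bx$, where $x_j=\langle x,e_j\rangle$. By (3.5), $\sum|x_j|<\infty$ for $x\in D(\mathcal A)$. The series $\sum x_j\mathcal He_j$ therefore converges uniformly, and $\mathcal Cx=\sum x_jc_j$. So classical solutions of (2.1) satisfy
$$\dot x_j=i\omega_jx_j+c_j^*u,\qquad y=\sum_jx_jc_j=\mathcal Ox_0+\mathbb Fu,\tag{3.6}$$
where
$$(\mathcal Ox_0)(t)=\sum_j\langle x_0,e_j\rangle c_je^{i\omega_jt},\qquad(\mathbb Fu)(t)=\sum_jc_jc_j^*\int_0^te^{i\omega_j(t-t')}u(t')\,dt'.$$

Unit intervals contain boundedly many $\omega_j$. The upper Ingham inequality thus shows that $\mathcal O:X\to L^2(0,T)$ is bounded. Moreover, $|\omega-\omega_j|\ge(|\omega|^{1/2}-|\omega_j|^{1/2})^2$, so (3.5) gives
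$$\sup_{\omega\in\mathbb R}\sum_j\frac{|c_j|^2}{|\lambda+i(\omega-\omega_j)|}\le C\sum_{l\ge0}\frac1{\lambda+l^2}\le C\lambda^{-1/2}\qquad(\lambda\ge1).$$
By Plancherel's theorem with weight $e^{-\lambda t}$, the series for $\mathbb Fu$ converges in $L^2(0,T)$ and $\mathbb F$ is bounded there. Its norm is at most $CT^{1/2}$ for $T\le1$.

We use (3.6) to define *generalized solutions* for $x_0\in X$ and $u\in L^2_{\rm loc}$. Summing the scalar energy identities, also over tails, shows that $x\in C([0,\infty);X)$ and that, for $z\in X$,
$$\|x(t)\|^2=\|x_0\|^2+2\int_0^tu^\top y,\qquad \langle x(t),e^{tA}z\rangle=\langle x_0,z\rangle+\int_0^tu^\top\mathcal Oz.\tag{3.7}$$

**Proposition 3.2.** *For every density, every $(x_0,v_0)$ and all $d,d_c\in L^2_{\rm loc}$, the closed loop has a unique global generalized solution. With $\mathfrak d=u_c^\top\sigma(u_c)+(Kv_2)^\top\mathcal R(Kv_2)$, it satisfies*
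$$\tilde E(t)+\int_0^t\mathfrak d=\tilde E(0)+\int_0^t(d^\top y+d_c^\top y_c).\tag{3.8}$$
*If $t\le T$ and $\vartheta^2=\int_0^t(|d|^2+|d_c|^2)$, then*
$$\tilde E(t)+\frac12\int_0^t\mathfrak d\le\tilde E(0)+C_T\vartheta\tilde E(0)^{1/2}+C_T\vartheta^2.\tag{3.9}$$

*Proof.* First cut off $\nabla\mathcal P$ and $\mathcal R$ outside a large ball, making them globally Lipschitz. Consider
$$y=\mathcal Ox_0+\mathbb F\big(d-B_c^\top Kv_2-\sigma(y+d_c)\big)$$
together with the integral equation for $v$. This is a fixed-point problem in $L^2(0,T)\times C([0,T])$ with Lipschitz constant $O(T^{1/2})$. Solving it on successive short intervals gives a unique global solution of the truncated problem.

While the cutoff is inactive, (3.8) follows from (3.7) and (2.2). Assumption 2.2 gives $|y_c|^2\le C\mathfrak d$. Hence (3.6) yields
$$\|y\|_{L^2(0,t)}\le C_T\Big(\tilde E(0)^{1/2}+\Big(\int_0^t\mathfrak d\Big)^{1/2}+\vartheta\Big),$$
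and Young's inequality gives (3.9). This bound is independent of the cutoff, so a sufficiently large cutoff is never reached on $[0,T]$. ∎

## 4 Input-to-state stability

The plant is *exactly observable* if $\|x_0\|\le C\|\mathcal Ox_0\|_{L^2(0,T)}$ for some $T,C$ and all $x_0$. It is *exactly controllable by bounded controls* if, for some $T,C$, any $x_0$ can be steered to any $x_1$ in time $T$ with $\|u\|_\infty\le C(\|x_0\|+\|x_1\|)$.

To define the random perturbation, let
$$\mathcal T_l=\{Y\cos2\pi l\zeta+Z\sin2\pi l\zeta:\ Y,Z\in\mathbb S\}\subset L^2((0,1);\mathbb S).$$
Let $\Xi_l$ be independent standard Gaussian vectors in $\mathcal T_l$. Fix $s\in(3/2,2)$ and any amplitude $\epsilon_0>0$, and put
$$\Xi=\epsilon_0\sum_{l\ge0}(1+l)^{-s}\,\Xi_l.$$
By Kolmogorov's continuity criterion, $\Xi\in C^1([0,1];\mathbb S)$ almost surely.

A Borel subset of a Banach space is *shy* if some compactly supported probability measure vanishes on all its translates [11]. "Almost every" means outside a shy set. In finite dimensions this is the Lebesgue notion.

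**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\mathcal H_0\in W^{1,2}((0,1);\mathbb S)$ be arbitrary. Almost surely on the event that $\mathcal H=\mathcal H_0+\Xi$ is positive definite, there is $p=p(\mathcal H)>2$ such that*
$$\|\mathcal Ox_0\|_{L^p(0,T)}\le C_T\|x_0\|\qquad(x_0\in X,\ T>0),\tag{4.1}$$
*and the following statements are equivalent.*

- *(a) The plant is exactly observable.*
- *(b) The linear feedback $u=-y$ is exponentially stabilizing.*
- *(c) The closed loop is ISS for every controller satisfying Assumption 2.2.*
- *(d) The closed loop is ISS for some such controller with bounded $\sigma$.*
- *(e) The plant is exactly controllable by bounded controls.*

*If they hold, then for each controller there are $C,\mu>0$ such that $F=(1+\tilde E)^{1/2}-1$ satisfies*
$$F(t)\le CF(0)\min\{1,e^{F(0)-\mu t}\}+C\int_0^t(|d|^2+|d_c|^2).\tag{4.2}$$
*These conclusions also hold for almost every density in $W^{1,\infty}((0,1);\mathbb S)$.*

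For a static controller without disturbances, (4.2) brings a state of large norm $R$ to the unit ball in time $O(R)$. By (3.7), no control with a fixed amplitude bound can improve this order.

**Theorem 4.2.** *Let Assumption 2.1 hold. Among the densities in $W^{1,\infty}((0,1);\mathbb S)$, there is a dense $G_\delta$ set on which (c), (d) and (e) all fail.*

Both proofs use one deterministic proposition and a construction that moves many eigenfrequencies independently.

### 4.1 Reduction to an $L^1$ observability inequality

Comparing damped and undamped solutions is a standard method for linear feedback [17]. With saturation it takes the following form.

**Proposition 4.3.** *For every density, (a) is equivalent to (b). Each of (c), (d), (e) is equivalent to the existence of $T,C$ such that*
$$\|x_0\|\le C\|\mathcal Ox_0\|_{L^1(0,T)}\qquad(x_0\in X).\tag{4.3}$$
*Moreover, (4.3) implies (4.2).*

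*Proof.* Assume (4.3). On $I=[lT,(l+1)T]$ put
$$E_l=\tilde E(lT),\quad D=\int_I\mathfrak d,\quad\vartheta_l^2=\int_I(|d|^2+|d_c|^2),\quad R=D+D^2+\vartheta_l^2.$$
Assumption 2.2 gives
$$|y_c|^2+|v_2|^2+|\mathcal R(Kv_2)|^2\le C\mathfrak d,\qquad |u_c|\le C(\mathfrak d^{1/2}+\mathfrak d).$$
So $\|u\|_{L^2(I)}^2+\|y\|_{L^1(I)}^2\le CR$. By (4.3) and (3.6), $\|x(lT)\|^2\le CR$. Then (3.6) and (3.7) give
$$\|y\|_{L^2(I)}^2+\|u_c\|_{L^2(I)}^2+\sup_I\|x\|^2\le CR.$$

Choose $t_1$ in the first third of $I$ and $t_2$ in the last third, with $|v_2|^2\le CD$ at both times. Let $J=\int_{t_1}^{t_2}\mathcal P(v_1)$. Since $\dot v_1=Kv_2$, we have $\sup_I|v_1|^2\le C(J+D)$. Integrating
$$\frac d{dt}v_1^\top v_2=v_2^\top Kv_2-v_1^\top\nabla\mathcal P(v_1)-v_1^\top\mathcal R(Kv_2)+v_1^\top B_cu_c$$
over $[t_1,t_2]$ gives $\delta J\le CD+C(J+D)^{1/2}R^{1/2}$. Thus $J\le CR$, and $\tilde E\le CR$ at some time in $I$. By (3.8), $E_l\le CR$. It follows that
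$$D+\vartheta_l^2\ge cE_l(1+E_l)^{-1/2}.$$
Insert this into (3.9) and use Young's inequality:
$$E_{l+1}-E_l\le-cE_l(1+E_l)^{-1/2}+C(1+E_l)^{1/2}\vartheta_l^2.$$
Put $F_l=F(lT)$. By concavity of the square root and $E_l\ge F_l$,
$$F_{l+1}\le f(F_l)+C\vartheta_l^2,\qquad f(\lambda)=\lambda-\frac{c_*\lambda}{1+\lambda},$$
for some $c_*\in(0,1)$. The function $f$ is increasing and 1-Lipschitz. It satisfies $f(\lambda)\le\lambda$ and $f(\lambda)e^{f(\lambda)}\le e^{-c_*}\lambda e^\lambda$. Therefore
$$F_l\le F_0\min\{1,e^{F_0-c_*l}\}+C\sum_{h<l}\vartheta_h^2.$$
Between the times $lT$ we use (3.9). This proves (4.2), hence (c), and hence (d).

Assume (d). Take $d=d_c=0$, $v_0=0$ and $\|x_0\|=1$. Then $\tilde E\le1/2$, so $|u|\le C$. Also $\|x(T)\|\le1/2$ for some $T$ independent of $x_0$. By (3.7),
$$\frac12\le\Big|\int_0^Tu^\top\mathcal Ox_0\Big|,\tag{4.4}$$
which proves (4.3). Steering $x_0$ to zero shows in the same way that (e) implies (4.3).

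Conversely, under (4.3) the functional $\mathcal Oz\mapsto\langle e^{-TA}x_1-x_0,z\rangle$ is bounded on a subspace of $L^1(0,T)$. A Hahn–Banach extension is a function $u\in L^\infty$, and by (3.7) it steers $x_0$ to $x_1$. This proves (e).

Finally let $u=-y$, so that $\mathcal Ox_0=y+\mathbb Fy$. Under (a) we get $\|x_0\|\le C\|y\|_{L^2(0,T)}$, and (3.7) gives (b). For the converse, (3.7) shows that $\int_0^Ty^\top\mathbb Fy\ge0$, whence $\|u\|_2\le\|\mathcal Ox_0\|_2$. Under (b), inequality (4.4) holds for unit $x_0$ and large $T$, and (a) follows. ∎

### 4.2 Moving many eigenfrequencies independently

In this subsection, constants are uniform over $\mathcal H\in\mathfrak D_b$.

Along a segment of densities $\mathcal H_t$, the eigenvalue problem is
$$-i(P_2w''+P_1w'+P_0w)=\omega\mathcal H_t^{-1}w,$$
with a fixed self-adjoint operator on the left. Its kernel does not depend on $t$. By analytic perturbation theory [18, Chapter VII], each ordered positive eigenvalue is continuous and piecewise analytic. Differentiating along an analytic branch and pairing with $w$ gives
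$$\dot\omega_j=\omega_j\int x^*\dot{\mathcal H}_t\,x,\tag{4.5}$$
where $x$ is a normalized eigenvector for $\omega_j$. In particular, $\log\omega_j$ is locally Lipschitz in $\mathcal H$ for the supremum norm, uniformly in $j$.

Fix $\mathcal H\in\mathfrak D_b$, and write $k_j(V)$ and $\omega_j(V)$ for the values at $\mathcal H+V$. Along a segment in $\mathcal V_N$, (4.5) and Lemma 3.1(1) give $|\dot k_j|\le C$ as long as $k_j\in[N/2,4N]$. Hence there is $C_0$ such that, for large $N$ and $\kappa\in[N,2N]$,
$$|k_j(V)-\kappa|\le1\text{ for some }V\in\mathcal V_N\ \Longrightarrow\ |k_j(V)-\kappa|\le C_0\text{ for all }V\in\mathcal V_N.\tag{4.6}$$

Call numbers $N\le\kappa_1<\dots<\kappa_r\le2N$ *$\Delta$-spaced* if consecutive gaps are at least $\Delta$ and $\kappa_r-\kappa_1\le N/\Delta$. Let $Q_L$ be the Fourier projection onto the modes $e^{2\pi il\zeta}$ with $|l|\le L$.

**Lemma 4.4.** *There are $\Delta,c,C>0$ such that, for large $N$, every $\Delta$-spaced family admits functions $\Psi_1,\dots,\Psi_r\in W_0^{1,2}((0,1);\mathbb S)$ with the following properties.*

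1. *Pointwise, $|\Psi_l|\le C$ and $|\Psi_l'|\le C(N+|\mathcal H'|)$.*
2. *If $\theta>0$ and $L\ge N^{1+\theta}$, then $\|\Psi_l-Q_L\Psi_l\|_2\le C_\theta/L$.*
3. *If $V\in\mathcal V_N$, $k>0$, $|k-\kappa_h|\le C_0$, and $x$ is a normalized eigenvector of $A_{\mathcal H+V}$ for $ik^2$, then*
$$\int x^*\Psi_hx-\sum_{l\ne h}\Big|\int x^*\Psi_lx\Big|\ge c.\tag{4.7}$$

Since (4.7) holds for every eigenvector, multiple or clustered eigenvalues will need no separate treatment.

*Proof. Construction.* For signs $\mu,\nu$, define operators on matrices by
$$\mathcal L_{\mu\nu}Y=\mu SY-\nu YS,\qquad\mathcal L=\mathcal L_{+-}.$$
At each $\zeta$ they are self-adjoint and commute, and $\mathcal L\ge c$. With $\Phi_0$ from Lemma 3.1, let $\Phi_l$ solve
$$\Phi_l'=i\kappa_l\mathcal L\Phi_l,\qquad\Phi_l(0)=\Phi_0.$$
Then $|\Phi_l(\zeta)|=|\Phi_0|$. Take a smooth $\chi\ge0$ with integral one and support in $(0,\zeta_0)$, where $\zeta_0$ is fixed below. Put $\Theta_l=\Pi(\Phi_l+\Phi_l^*)\Pi$ and
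$$\Psi_l=\begin{cases}\chi\,\mathcal H^{1/2}(\Theta_l+\overline{\Theta_l})\mathcal H^{1/2}&\text{in the full symmetric case},\\ \chi\,(\operatorname{tr}\Theta_l)\,\mathcal H&\text{in the diagonal case}.\end{cases}$$
These functions are $\mathbb S$-valued and satisfy (1). In both cases
$$\Pi\mathcal H^{-1/2}\Psi_l\mathcal H^{-1/2}\Pi=\chi\Theta_l.\tag{4.8}$$
The first case uses $\overline\Pi=I-\Pi$, and the second uses that $\Pi$ has rank one.

*Proof of (2).* Each entry of $\Psi_l$ is $\operatorname{Re}(\ell\Phi_l)$, where $\ell$ takes values in the complex-linear functionals and is bounded in $W_0^{1,2}$. Since $\ell\Phi_l$ vanishes at both endpoints,
$$\|(I-Q_L)(\ell\Phi_l)\|_2\le L^{-1}\|\ell'\Phi_l\|_2+\frac{2N}L\|(I-Q_L)(\ell\mathcal L\Phi_l)\|_2.$$
The function $\ell\mathcal L$ is of the same type as $\ell$. After $q$ iterations the bound is $C_q(L^{-1}+(N/L)^q)$. Choose $q$ with $q\theta\ge1+\theta$.

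*Proof of (3).* We have $x=\mathcal H^{-1/2}(a_++a_-)+O(|V|+|g_+|+|g_-|)$. So Lemma 3.1 and (4.8) give
$$\int x^*\Psi_lx=2\operatorname{Re}\sum_{\mu,\nu}I_l^{\mu\nu}+O(1/N),\qquad I_l^{\mu\nu}=\int\chi\,a_\mu^*\Phi_la_\nu.\tag{4.9}$$

Consider first $I_h^{+-}$. The function $z=a_+-\Phi_ha_-$ satisfies
$$z'=ikSz+i(k-\kappa_h)(\mathcal L\Phi_h)a_-+\varrho,\qquad\|\varrho\|_2\le C.$$
Lemma 3.1 therefore gives
$$|z(\zeta)|\le C(N^{-1/2}+\sqrt\zeta),\qquad |a_+(\zeta)|\ge c-C\sqrt\zeta.$$
Fix $\zeta_0$ small, in terms of $b$. For large $N$, on $[0,\zeta_0]$ we have $\operatorname{Re}(a_+^*\Phi_ha_-)=|a_+|^2-\operatorname{Re}(a_+^*z)\ge c$. Hence $\operatorname{Re}I_h^{+-}\ge c$. From now on $\chi$ is fixed, and constants do not depend on $\Delta$.

For the other terms put $Y=a_\mu a_\nu^*$. Then $I_l^{\mu\nu}=\int\chi\langle\Phi_l,Y\rangle$, and $Y'=ik\mathcal L_{\mu\nu}Y+\varrho$ with $\|\varrho\|_2\le C$. Let $\mathcal M=\kappa_l\mathcal L-k\mathcal L_{\mu\nu}$. If an operator-valued $\Gamma\in W_0^{1,2}$ commutes with $\mathcal L_{\mu\nu}$, integrating the derivative of $\langle\Phi_l,\Gamma Y\rangle$ yields
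$$\int\langle\Phi_l,\mathcal M\Gamma Y\rangle=i\int\langle\Phi_l,\Gamma'Y+\Gamma\varrho\rangle.\tag{4.10}$$

The eigenvalues of $\mathcal M$ are $(\kappa_l-\mu k)s_1+(\kappa_l+\nu k)s_2$, where $s_1,s_2$ are eigenvalues of $S$. Also $|\kappa_l-k|\le N/\Delta+C_0$. So for $(\mu,\nu)\ne(+,-)$ and large $\Delta,N$, we have $\mathcal M\ge cN$. The function $\Gamma=\chi\mathcal M^{-1}$ then has $W^{1,2}$ norm at most $C/N$, and (4.10) gives $|I_l^{\mu\nu}|\le C/N$.

For $(\mu,\nu)=(+,-)$ take $\Gamma=\chi\mathcal L^{-1}$. This gives
$$(\kappa_l-k)I_l^{+-}=i\int\langle\Phi_l,\Upsilon\rangle,$$
where $\Upsilon$ is independent of $l$ and $\|\Upsilon\|_2\le C$. We claim that the $\Phi_l$ satisfy Bessel's inequality. For $l\ne l'$,
$$\int\langle\mathcal L\Phi_l,\Phi_{l'}\rangle=\frac{[\langle\Phi_l,\Phi_{l'}\rangle]_0^1}{i(\kappa_l-\kappa_{l'})}.$$
Hilbert's inequality [19] states that
$$\Big|\sum_{l\ne l'}\frac{z_l\overline{z_{l'}}}{\kappa_l-\kappa_{l'}}\Big|\le\frac\pi\Delta\sum_l|z_l|^2.$$
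Apply it to each matrix entry at both endpoints, and use $\mathcal L\ge c$. We get $\|\sum z_l\Phi_l\|_2^2\le C\sum|z_l|^2$, which is the claim in dual form. For $\Delta\ge2C_0$, Cauchy–Schwarz now gives
$$\sum_{l\ne h}|I_l^{+-}|\le C\Big(\sum_{l\ne h}|\kappa_l-k|^{-2}\Big)^{1/2}\le\frac C\Delta.$$
By (4.9), the left side of (4.7) is at least $c-C/\Delta-Cr/N$. Since $r\le1+N/\Delta^2$, it suffices to take first $\Delta$ and then $N$ large. ∎

Define
$$\Sigma(\mathcal H)=\{\lfloor\omega_j\rfloor:\ j\ge1\}.$$
Fix $\theta>0$ with $s(1+\theta)<2$, and put $L=\lceil N^{1+\theta}\rceil$ and $\epsilon=\epsilon_0(1+L)^{-s}$.

**Lemma 4.5.** *Let $V$ be $\epsilon$ times a standard Gaussian vector in $\mathcal T_0\oplus\dots\oplus\mathcal T_L$. There is $\alpha>0$ such that, for large $N$, all $\mathcal H\in\mathfrak D_b$ and all nonempty $G\subset\mathbb Z\cap[N^2,4N^2)$,*
$$\mathbb P\big(V\in\mathcal V_N\text{ and }G\subset\Sigma(\mathcal H+V)\big)\le N^{-\alpha|G|}.$$

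*Proof.* We may assume that the event is nonempty. By (4.6), the numbers $\sqrt q$, $q\in G$, then lie within $C_0$ of numbers $k_j(0)$ with distinct indices. By (3.5), every unit interval contains boundedly many of them. We can thus select from them a $\Delta$-spaced family $\kappa_1,\dots,\kappa_r$ with $r\ge c|G|$.

Again by (4.6) and (3.5), the event is covered by at most $C^r$ sets of the form
$$\mathcal E=\{V\in\mathcal V_N:\ \omega_{j_l}(V)\in[\kappa_l^2,\kappa_l^2+1)\text{ for }1\le l\le r\}.$$
Fix a nonempty one. Put $\psi_l=Q_L\Psi_l$. Replacing each $\Psi_l$ by $\psi_l$ changes the left side of (4.7) by at most $Cr/L\le CN^{-\theta}$. So (4.7) also holds for the $\psi_l$.

Suppose that $V$ and $V+\sum t_l\psi_l$ both belong to $\mathcal E$. Choose $h$ with $|t_h|$ maximal. Along the segment joining the two points, (4.5)–(4.7) give
$$\operatorname{sgn}(t_h)\,\dot\omega_{j_h}\ge cN^2|t_h|.$$
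The total change of $\omega_{j_h}$ is less than one. Hence
$$\max_l|t_l|\le CN^{-2}.\tag{4.11}$$
In particular the $\psi_l$ are linearly independent, since every multiple of a linear relation would satisfy (4.11).

Condition on the component of $V$ orthogonal to the $\psi_l$. By Hadamard's inequality, the remaining coordinates $(t_l)$ have a probability density bounded by
$$(2\pi\epsilon^2)^{-r/2}\prod_l\|\psi_l\|_2\le(C/\epsilon)^r.$$
With (4.11), this gives $\mathbb P(\mathcal E)\le(C/(\epsilon N^2))^r$. Finally, sum over the sets $\mathcal E$ and use $\epsilon N^2\ge cN^{2-s(1+\theta)}$ and $r\ge c|G|$. ∎

### 4.3 Proofs of the main results

For $\Sigma\subset\mathbb Z$ and $p>2$, let $\Lambda_p(\Sigma)$ be the best constant in $\|f\|_p\le C\|f\|_2$ for trigonometric polynomials with frequencies in $\Sigma$. The set is a *$\Lambda(p)$ set* if this constant is finite. By duality, with $1/p+1/p'=1$,
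$$\Lambda_p(\Sigma)^2=\sup_{\|\varphi\|_{p'}\le1}\sum_{q\in\Sigma}|\hat\varphi(q)|^2.\tag{4.12}$$
We use two known theorems. In both, $I$ is a finite set and $I_\xi$ contains each element of $I$ independently with probability $\xi\in(0,1)$.

**Bourgain's theorem** [15]. *If $I$ consists of positive integers and $\xi=|I|^{2/p-1}$, then $\mathbb E\Lambda_p(I_\xi)^p\le C_p$.* This moment form is stated in [20, (3.16) and Theorem 3.9] for real systems, and applies to sines and cosines separately. See also [21].

**Park–Pham theorem** [16, Theorem 1.2]. *Let $Z(\Sigma)=\sup_\lambda\sum_{q\in\Sigma}\lambda_q$, where $\lambda$ ranges over a family of nonnegative sequences on $I$, and suppose that $0<\mathbb EZ(I_\xi)<\infty$. There is a family $\mathcal G$ of subsets of $I$, with $\sum_{G\in\mathcal G}\xi^{|G|}\le1/2$, such that every $\Sigma\subset I$ with $Z(\Sigma)\ge C_*\mathbb EZ(I_\xi)$ contains a member of $\mathcal G$. The constant $C_*$ is absolute.*

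*Proof of Theorem 4.1.* It suffices to work on the event $\mathcal H_0+\Xi\in\mathfrak D_{b_0}$ for each integer $b_0$. Put $b=2b_0+2\pi$ and take $\alpha$ from Lemma 4.5. Let $N$ run through the powers of two, and put $I=\mathbb Z\cap[N^2,4N^2)$. Choose $p>2$ so close to $2$ that $\xi=|I|^{2/p-1}\ge N^{-\alpha/2}$ for large $N$.

Apply the two quoted theorems to (4.12). They provide a constant $C'$, independent of $N$, and a deterministic family $\mathcal G$ with $\sum_{G\in\mathcal G}\xi^{|G|}\le1/2$. Every $\Sigma\subset I$ with $\Lambda_p(\Sigma)>C'$ contains a member of $\mathcal G$. The bound on the sum shows that these members are nonempty.

In distribution, $\Xi=\Xi^\circ+V$, where $V$ is as in Lemma 4.5 and $\Xi^\circ$ is an independent Gaussian series. Since $\mathbb E\|V\|_2^2\le CL^{1-2s}$,
$$\mathbb P(\|V\|_2>1/L)\le CL^{3-2s}\le CN^{3-2s}.$$
If $\|V\|_2\le1/L$, then $\|V'\|_2\le2\pi$ and $\|V\|_\infty\le CL^{-1/2}$. For large $N$ it follows that $V\in\mathcal V_N$, and that $\mathcal H_0+\Xi^\circ\in\mathfrak D_b$ whenever $\mathcal H_0+\Xi\in\mathfrak D_{b_0}$.

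Conditioning on $\Xi^\circ$ and using Lemma 4.5, we obtain for $\mathcal H=\mathcal H_0+\Xi$
$$\begin{aligned}\mathbb P\big(\mathcal H\in\mathfrak D_{b_0},\ \Lambda_p(\Sigma(\mathcal H)\cap I)>C'\big)&\le CN^{3-2s}+\sum_{G\in\mathcal G}N^{-\alpha|G|}\\&\le CN^{3-2s}+N^{-\alpha/2}.\end{aligned}$$
This is summable over dyadic $N$. By the Borel–Cantelli lemma, the blocks of $\Sigma(\mathcal H)$ have uniformly bounded constants, almost surely on the event considered. The Littlewood–Paley inequality gives $\|f\|_p^2\le C\sum_N\|f_N\|_p^2$ for the corresponding blocks $f_N$ of $f$. Hence $\Sigma(\mathcal H)$ is a $\Lambda(p)$ set.

Write $\omega_j=\lfloor\omega_j\rfloor+\vartheta_j$ and expand $e^{i\vartheta_jt}$ in its power series. The map $j\mapsto\lfloor\omega_j\rfloor$ has bounded multiplicity, so
$$\Big\|\sum_{j\ge1}z_je^{i\omega_jt}\Big\|_{L^p(0,T)}\le\sum_{h\ge0}\frac{T^h}{h!}\Big\|\sum_{j\ge1}z_j\vartheta_j^he^{i\lfloor\omega_j\rfloor t}\Big\|_{L^p(0,T)}\le C_T\|z\|_{\ell^2}.$$
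Negative frequencies are handled by conjugation, the kernel is finite-dimensional, and the $c_j$ are bounded. This proves (4.1).

Suppose that (a) holds. By Hölder's inequality and (4.1), for some $\lambda\in(0,1)$,
$$\|x_0\|\le C\|\mathcal Ox_0\|_2\le C\|\mathcal Ox_0\|_1^\lambda\|\mathcal Ox_0\|_p^{1-\lambda}\le C\|\mathcal Ox_0\|_1^\lambda\|x_0\|^{1-\lambda}.$$
This is (4.3). Conversely, (4.3) implies (a) by Cauchy–Schwarz. Proposition 4.3 now gives all the equivalences and (4.2).

For the last assertion, let $\mathcal N$ be the set of Lipschitz densities for which $\Sigma(\mathcal H)$ is not a $\Lambda(p)$ set for any $p>2$. It is Borel, because each $\omega_j$ is continuous. We have shown that the law of $\Xi$ vanishes on every translate of $\mathcal N$. This law lives on the separable Banach space $C^1$, so it gives positive mass to a compact set. Its normalized restriction to that set shows that $\mathcal N$ is shy. ∎

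*Proof of Theorem 4.2.* For $r\ge2$, let $\mathcal U_r$ be the set of Lipschitz densities for which there are indices $j_1,\dots,j_r\ge1$, a real number $\omega$ and a step $\lambda>1$ with
$$|\omega_{j_l}-\omega-l\lambda|<1/r\qquad(1\le l\le r).$$
This set is open. We show that it is dense.

First we check that $k_j\le Cj$. By (4.5), it suffices to consider $\mathcal H=I$. Choose $z\ne0$ with $P_2z=-i\mu z$ and $\mu>0$, and a nonzero $\varphi\in C_c^\infty(0,1)$. For $x=\varphi e^{i\kappa\zeta}z$ we have $\|(A-i\mu\kappa^2)x\|\le C\kappa\|x\|$ when $\kappa\ge1$. Since $A$ is skew-adjoint, the $k_j$ have bounded gaps, as required.

Now fix a Lipschitz density $\mathcal H\in\mathfrak D_b$ and a small $\varepsilon>0$. By $k_j\le Cj$ and (3.5), the set $\{\lfloor k_j/\varepsilon\rfloor\}$ has positive lower density. By Szemerédi's theorem [22], it contains arithmetic progressions of any prescribed length inside arbitrarily distant intervals of a fixed length. Keep every $\lceil(\Delta+1)/\varepsilon\rceil$-th term of such a progression. We obtain $\kappa_l=k_{j_l}$, $1\le l\le r$, with $N=\kappa_1$ arbitrarily large and
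$$|\kappa_l-N-(l-1)\lambda_0|\le\varepsilon,$$
where $\lambda_0\ge\Delta+1$ stays bounded as $N\to\infty$. For large $N$ this family is $\Delta$-spaced, and
$$|\kappa_l^2-N^2-2N\lambda_0(l-1)|\le3\varepsilon N.$$

Put $V(t)=\sum t_l\Psi_l$ on the cube $\max|t_l|\le C_1\varepsilon/N$. For fixed $C_1$ and $r$, all these functions belong to $\mathcal V_N$ if $\varepsilon$ is small. On the face $t_h=\pm C_1\varepsilon/N$, (4.5)–(4.7) give
$$\pm\big(\omega_{j_h}(V(t))-\kappa_h^2\big)\ge cC_1\varepsilon N.$$
Fix $C_1$ with $cC_1>3$. The Poincaré–Miranda theorem provides a point $t$ of the cube with
$$\omega_{j_l}(V(t))=N^2+2N\lambda_0(l-1)\qquad(1\le l\le r).$$
Thus $\mathcal H+V(t)\in\mathcal U_r$. By Lemma 4.4(1), $\|V(t)\|_{W^{1,\infty}}\le Cr\varepsilon$ for large $N$. So $\mathcal U_r$ is dense, and $\bigcap_r\mathcal U_r$ is a dense $G_\delta$ set by Baire's theorem.

Let $\mathcal H$ belong to this intersection. Fix $T,\varepsilon>0$ and an integer $q\ge2$. Partition the bounded set $\{c_j\}$ into finitely many sets of diameter at most $\varepsilon$. For large $r$, van der Waerden's theorem gives a $q$-term progression of indices $l$ whose vectors $c_{j_l}$ lie in one of these sets. Let $x_0=q^{-1/2}\sum e_{j_l}$, summed over this progression. Then $\|x_0\|=1$.

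Replace the vectors $c_{j_l}$ by a single vector, and the frequencies by $\omega+l\lambda$. The output becomes a multiple of a modulated Dirichlet kernel. Accounting for the two replacements, we get
$$\|\mathcal Ox_0\|_{L^1(0,T)}\le C_T\big(q^{-1/2}\log q+\varepsilon+q^{1/2}/r\big).$$
The right side can be made arbitrarily small. So (4.3) fails for every $T$ on the complexified space, and hence on $X$. Proposition 4.3 completes the proof. ∎

## 5 Application: Euler–Bernoulli beam

Consider the cantilever of [7], now with positive coefficients $\rho,EI\in W^{1,2}(0,1)$:
$$\begin{gathered}\rho\phi_{tt}+(EI\phi'')''=0,\qquad\phi(0,t)=\phi'(0,t)=(EI\phi'')(1,t)=0,\\ u=-(EI\phi'')'(1,t),\qquad y=\phi_t(1,t).\end{gathered}\tag{5.1}$$
It has the form (2.1), with
$$x=\begin{pmatrix}\rho\phi_t\\\phi''\end{pmatrix},\quad\mathcal H=\begin{pmatrix}1/\rho&0\\0&EI\end{pmatrix},\quad P_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad P_1=P_0=0.$$
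Assumption 2.1 holds. We take $\mathbb S$ to be the diagonal matrices, so every perturbed system is again a beam.

**Lemma 5.1.** *Every beam (5.1) is exactly observable.*

*Proof.* We use the wave-packet criterion of [23]. For a skew-adjoint generator with compact resolvent and an admissible observation operator, exact observability holds if there are $\varepsilon,c>0$ such that
$$|\mathcal Cx|\ge c\|x\|\quad\text{for all }\omega\in\mathbb R\text{ and }x\in\operatorname{span}\{e_j:|\omega_j-\omega|<\varepsilon\}.\tag{5.2}$$

Let $\varepsilon\le1$, let $\omega=k^2$ be large, and let $x$ be a unit vector in this span. Lemma 3.1 applies. Since $w(1)=(\mathcal Cx,0)^\top$, at $\zeta=1$ we have $|a_++a_-|+|g_++g_-|\le C|\mathcal Cx|$. Using $|g_-(1)|\le Ck^{-1/2}$, we get
$$\tilde a(1)=2ia_+(1)+O(|\mathcal Cx|+k^{-1/2}).$$
Here $S$ is scalar and $\mathcal H$ is diagonal. The condition $w_2'(1)=0$ therefore says that the second component of $\tilde a(1)$ vanishes. The two components of $a_+(1)$ have equal modulus, because it is an eigenvector of $P_2$. Hence $c\le|a_+(1)|\le C(|\mathcal Cx|+k^{-1/2})$. This proves (5.2) for large $\omega$, and by conjugation for large $-\omega$.

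Only finitely many eigenvalues remain. After decreasing $\varepsilon$, it suffices to show that no eigenvector has $\mathcal Cx=0$. Zero is not an eigenvalue, since $w$ would be affine and the boundary conditions would force $w=0$.

For $\omega\ne0$ and $\mathcal Cx=0$, the function $\psi=w_1$ solves $(EI\psi'')''=\omega^2\rho\psi$, and $\psi$, $EI\psi''$, $(EI\psi'')'$ vanish at $1$. If $x\ne0$, we may normalize $\psi'(1)=-1$. As a function of $1-\zeta$, the vector
$$\big(\psi,\,-\psi',\,EI\psi'',\,-(EI\psi'')'\big)$$
solves a linear system with nonnegative coefficients and nonnegative initial data. Thus $-\psi'\ge1$ on $[0,1]$, which contradicts $\psi'(0)=0$. ∎

Combining this lemma with Section 4 gives the following.

**Corollary 5.2.** *Parametrize the beams (5.1) by the positive pairs $(1/\rho,EI)\in W^{1,\infty}(0,1)^2$.*

1. *Every such beam is exponentially stabilized by $u=-y$.*
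2. *Almost every such beam is exactly controllable by a bounded tip force, and satisfies the ISS estimate (4.2) for every controller obeying Assumption 2.2. This includes $u=-\operatorname{sat}(y+d_c)+d$ at any saturation level.*
3. *For a residual set of beams, exact controllability by bounded forces fails, and no such controller with bounded $\sigma$ gives ISS.*

**Remark 5.3.** For $\rho=EI=1$, the $k_j$ are the positive roots of $1+\cos k\cosh k=0$. Hence $\omega_j=\frac{\pi^2}4(2j-1)^2+O(e^{-j})$. If this beam were ISS under saturation, then (4.3) would give, for some $j_0$,
$$\Big(\sum_{j\ge j_0}|z_j|^2\Big)^{1/2}\le C\int_0^{2\pi}\Big|\sum_{j\ge j_0}z_je^{i(2j-1)^2t}\Big|\,dt.$$
This is the $\Lambda(2)$ property of the large odd squares. It is a case of Rudin's problem [12], and to our knowledge it is open; see [24] for recent progress at $p=4$. Corollary 5.2 shows that both behaviours occur arbitrarily close to the uniform beam.

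## 6 Conclusion

For lossless second-order systems with separated boundary conditions and derivative-free outputs, uniform ISS under saturation is equivalent to an $L^1$ observability inequality. For almost every Lipschitz density this inequality follows from ordinary exact observability. For those densities, the linear feedthrough of [7] may be replaced by a saturating one whenever linear damping is exponentially stabilizing. The exceptional densities cannot be ignored altogether, since the inequality fails on a residual set. The constant-coefficient beam and non-separated boundary conditions remain open.
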